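# Inferring Cruising Traffic from Curbside Occupancy: The Error of the Single Node View

Claude

*Autonomous unpublished manuscript*

## Abstract

Dowling, Fiez, Ratliff and Zhang estimate the traffic due to parking search by inverting Erlang's loss formula at the occupancy of each block-face. We determine the error of this estimate near full occupancy. We assume Poisson demand and random-walk search with exponential travel times. Block sizes, degrees and the imbalance of the walk are bounded, and parking times follow finitely many spread-out laws with all moments finite. A weighted average of the true rejection rates, each divided by the leading term of its estimate, then equals an explicit factor up to $O(\varepsilon^{1/6})$. Here $\varepsilon$ is the mean vacancy, and the error is uniform in the number $n$ of blocks. The factor is $1+O(1/n)$, and in large, nearly full networks the estimate is asymptotically exact at most blocks. For arbitrary search routes and exponential parking times, the estimate is a lower bound at every block. For general parking times and single-space blocks of equal occupancy, half of it is a sharp lower bound on the total.

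## 1 INTRODUCTION

Parking meters record the drivers who find a space. They miss the drivers who are turned away, and those are the ones who add to traffic. Dowling, Fiez, Ratliff and Zhang [1] bridge this gap by modeling each block-face as a loss queue whose rejected customers drive on to a neighbor. Their "single node" view treats all arrivals at a block as Poisson and solves Erlang's formula for the arrival rate that matches the observed occupancy. They call this rate a minimum, and use the resulting rejections as the congestion constraint in a pricing problem.

As they point out, the arrivals are not Poisson. The approximation looks most doubtful near full occupancy, where almost every arriving driver has just been rejected by one of a few neighbors. A planner who sets prices this way needs to know: *Given the occupancy of each block, how far is the true cruising traffic from the single node estimate?* Our contributions are:

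1. *Modeling*: we express the arrival intensity at each block exactly in terms of the history of parked cars. For random-walk search, cruising drivers are replaced by a fluid that obeys a linear differential equation.
2. *Accuracy*: for random-walk search with exponential travel times, under the boundedness and regularity assumptions of Theorem 1, we find the error near full occupancy, uniformly in the size of the network. On a uniform vertex-transitive network the true rate exceeds the estimate by the limiting factor
$$1+\frac{1+c^2}{2n}\cdot\frac{\text{mean parking time}}{\text{mean travel time between blocks}},$$
where $c$ is the coefficient of variation of the parking time.
3. *Bounds*: with exponential parking times, the estimate is a true minimum for arbitrary search routes, and we give an upper bound for random-walk search. With deterministic parking times the estimate can be asymptotically twice the truth.

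Section 2 discusses the problem and earlier work. Section 3 sets up the model, and Section 4 states the results. Section 5 applies them to pricing, and Section 6 concludes. The proofs are in the Appendix.

## 2 Motivation

### 2.1 Limits of Occupancy Data

Consider one space with occupancy $u$ and mean parking time $1/\mu$, to which each rejected driver returns at rate $\nu$. The single node estimate of the rejection rate is $\mu u^2/(1-u)$. This system is the $M/G/1$ retrial queue, whose true rejection rate is [6]
$$\frac{u^2}{1-u}\Big(\mu+\frac{1+c^2}{2}\,\nu\Big).$$
With exponential stays of one hour and returns every 30 seconds, the truth is 121 times the estimate. We ask how much of this error remains in a street network.

### 2.2 Related Work

The estimate of [1] was tested by simulation in [2], where exponential and deterministic parking times gave nearly the same rejection rates. Dutta, Charlottin and Nicolas [3] derive mean-field formulas for search times on street graphs. Arnott and Williams [4] find by simulation that an independence approximation understates cruising on a circle.

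For one block, the estimate is Cohen's approximation for retrial queues [5]. Heavy-traffic results for single $M/G/1$ and $M/M/k$ retrial stations are in [6]. Wong et al. [7] prove that the Erlang fixed point understates blocking in a fully symmetric overflow model. Cuesta et al. [8] prove that it is exact in the mean-field limit, with exponential service and a bounded number of instantaneous attempts at uniformly chosen stations. We know of no earlier error bound for this model on sparse networks, where mean-field arguments are unavailable.

We borrow several ideas. Setting the drift of a quadratic function to zero is a standard heavy-traffic method [9]. Our fluid is analogous to the Poisson representation of reaction systems [10], and our smoothing estimate follows Nash [11]. Monotone couplings for parking without departures appear in [12]. The bias seen by non-Poisson arrivals is expressed as a covariance in [13].

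## 3 Queueing Model

### 3.1 Model Setup

Block $i\in\{1,\dots,n\}$ has $k_i$ spaces. Its parking times are independent with law $G_i$ on $(0,\infty)$, mean $1/\mu_i$ and coefficient of variation $c_i$.

Drivers enter as a Poisson process of finite rate. Each carries an independent *itinerary* $\zeta=((i_1,s_1),(i_2,s_2),\dots)$, finite or infinite, with $0\le s_1<s_2<\cdots$. A driver entering at time $\tau$ stops at block $i_j$ at time $\tau+s_j$, until a space is found or the list ends. A stop at a full block is a *rejection*. Let $\Lambda$ be the entry rate times the law of $\zeta$. We assume that the mean number of stops with $s_j\le t$ is finite for each $t$.

In a *random-walk network*, drivers enter at block $i$ at rate $\lambda_i$, with $s_1=0$, and never give up. They move according to an irreducible stochastic matrix $P$ with stationary law $\pi$. Travel times are exponential with rate $\nu$. We call the network *stable* if $0<\sum_i\lambda_i<\sum_i k_i\mu_i$.

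The system starts empty. Write $N_i(t)$ for the number of parked cars at block $i$, and $V_i=k_i-N_i$. Long-run averages are denoted by
$$\mathbb E f=\lim_{t\to\infty}\frac1t\int_0^t \mathrm E f(s)\,ds .$$
Limits are taken along any sequence of horizons on which the averages in use converge. The occupancy is $u_i=\mathbb EN_i/k_i$. Let $y_i$ and $r_i$ be the long-run rates of stops and of rejections. By Little's law, admissions occur at rate $m_i=k_i\mu_iu_i$, so $y_i=m_i+r_i$.

### 3.2 The Single Node Estimate

Let $B(k,x)=(x^k/k!)/\sum_{j\le k}x^j/j!$. For $0<u_i<1$, the equation $x(1-B(k_i,x))=k_iu_i$ has a unique positive root $x_i$ [1, Lemma 2]. The estimate of $r_i$ is
$$R_i=\mu_ix_i-m_i .$$

Under the Erlang law with load $x$, the balance equations give $x\,\mathrm E V=\mathrm E[N(V+1)]$. Hence $(1-u)R/\mu=u-\operatorname{Var}(N)/k$. Since $\operatorname{Var}(N)\le k^2(1-u)$,
$$1-(k_i+1)(1-u_i)\le \frac{(1-u_i)R_i}{\mu_i}\le1. \tag{1}$$
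So the leading term of the estimate near full occupancy is $\mu_i/(1-u_i)$.

### 3.3 Arrivals Seen from the Parking Record

The *parking record* at time $t$ lists the start, place and duration of every stay begun by then. A driver has no effect on the record until that driver parks. This lets us compute the arrival intensity from the record. Define
$$a_i(t)=\int\Lambda(d\zeta)\sum_{j:\,i_j=i,\ s_j\le t}\ \prod_{l<j}\mathbf 1\{\text{block } i_l\text{ is full just before }t-s_j+s_l\}, \tag{2}$$
and let $\alpha_i=a_i\mathbf 1\{V_i>0\}$. Vectors are rows throughout.

**Lemma 1.** *With respect to the parking record, stops at block $i$ have intensity $a_i$ and admissions have intensity $\alpha_i$. In a random-walk network, put*
$$\rho_i(t)=\int_0^te^{-\nu(t-s)}a_i(s)\mathbf 1\{V_i(s)=0\}\,ds .$$
*Then*
$$a=\lambda+\nu\rho P,\qquad \dot\rho=\lambda-\alpha-\nu\rho(I-P), \tag{3}$$
*and $\sum_i\rho_i(t)$ is the conditional mean, given the record, of the number $Q(t)$ of cruising drivers.*

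The proof is in Appendix A.1. We also need moment bounds. Let $W_i$ be $\mu_i$ times the total remaining parking time at block $i$, and let $Z=Q+\sum_iW_i$.

**Lemma 2.** *In a stable random-walk network whose parking times have all moments finite, $\mathbb EZ^p<\infty$ and $\mathrm EZ(t)^p=o(t)$ for every $p\geq1$.*

The proof is in Appendix A.2.

## 4 Network of Queues

### 4.1 Non-uniform Network

A law is *spread out* if some convolution power of it has a nonzero absolutely continuous part. This allows an atom at a time limit, provided some drivers leave at continuously distributed times.

Put
$$\varepsilon=\frac1n\sum_i(1-u_i),\qquad z_i=\frac{(1-u_i)r_i}{\mu_i}.$$
By (1), the single node view predicts $z_i\approx1$ at nearly full blocks.

**Theorem 1.** *Fix $K\ge1$, $\nu>0$ and a finite set $\mathcal G$ of spread-out laws with all moments finite. There is a constant $C=C(K,\nu,\mathcal G)$ with the following property. Consider any stable random-walk network with travel rate $\nu$ such that, for all $i,j$,*
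$$k_i\le K,\qquad G_i\in\mathcal G,\qquad P_{ij}\in\{0\}\cup[1/K,1],\qquad \pi_i\le K\pi_j .$$
*Let $\omega_i$ be proportional to $k_i\mu_i^2/\pi_i$, with $\sum_i\omega_i=1$, and let*
$$\gamma=1+\frac\nu2\cdot\frac{\sum_ik_i\mu_i(1+c_i^2)}{\sum_ik_i\mu_i^2/\pi_i}.$$
*Then*
$$\text{(i)}\ \ \Big|\sum_i\omega_iz_i-\gamma\Big|\le C\varepsilon^{1/6},\qquad\quad \text{(ii)}\ \ \frac1n\sum_i|z_i-1|\le C\Big(\varepsilon^{1/6}+\frac1n\Big).$$
*If every $k_i=1$, the laws need not be spread out.*

The constant does not depend on $n$, on the street map, or on how demand is distributed. The walk need not be reversible, so one-way streets are allowed. For example, the conditions on $P$ hold for uniform turning on any strongly connected digraph whose in-degree and out-degree agree at each vertex and are at most $K$.

By (1), (ii) and Markov's inequality, $r_i/R_i\to1$ outside a vanishing fraction of blocks as $\varepsilon\to0$ and $n\to\infty$, at any relative speed.

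The proof is in Appendix A.3. It shows that the fluid $\rho$ has bounded fluctuations across edges, although its mean diverges. We can therefore replace it by a spatial average, for which a quadratic balance equation gives the answer.

### 4.2 Uniform Network

Suppose that drivers turn uniformly on a strongly connected, vertex-transitive simple digraph of out-degree $d$. Suppose also that all blocks share $k$, $\lambda<k\mu$ and a law $G$ as in Theorem 1. Every block then has occupancy $u=\lambda/(k\mu)$, and Theorem 1 gives
$$r=\frac{1}{1-u}\Big(\mu+\frac{(1+c^2)\nu}{2n}+O\big((1-u)^{1/6}\big)\Big), \tag{4}$$
uniformly over such graphs for fixed $d,k,\nu,G$. The error of Section 2.1 is divided by the number of blocks. A ring, a torus and an expander of equal size have the same limit.

### 4.3 Bounds Away from Full Occupancy

We now ask whether the estimate is a minimum. The next theorem allows arbitrary itineraries, including fixed travel times and drivers who give up.

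**Theorem 2.** *(i) If all parking times are exponential, then $r_i\ge R_i$ at every block with $0<u_i<1$.*

*(ii) For arbitrary parking time laws of finite mean, if $0<q<1$ and $k_i(1-u_i)\le q$ for all $i$, then*
$$\sum_ir_i\ge\frac{1-q}{2q}\sum_im_i .$$
*In particular, $\sum_ir_i\ge\frac12\sum_iR_i$ for single-space blocks of equal occupancy in $(0,1)$.*

*(iii) The constant $\frac12$ is best possible. There are one-space systems with deterministic parking times and finite itineraries for which $r/R\to\frac12$.*

Equality holds in (i) at a block that is only ever a first stop. The proof is in Appendix A.4. For random-walk search we also have an upper bound.

**Theorem 3.** *In a stable random-walk network with exponential parking times and $p_*=\max_{i,j}P_{ij}$,*
$$\sum_ik_i\mu_i(1-u_i)\,r_i\le\sum_ik_i\mu_i(\mu_i+\nu p_*)\,u_i^2 .$$

The proof is in Appendix A.5. The bound is attained when $n=k_1=1$. In the uniform network with exponential parking times, we obtain $R\le r\le(\mu+\nu/d)u^2/(1-u)$ at every occupancy.

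## 5 APPLICATION

The pricing problem (P-1) of [1] maximizes occupancy subject to $R_i\le\bar x_i$. With exponential parking times, Theorem 2(i) shows that these constraints are necessary for the true constraints $r_i\le\bar x_i$. The optimum of (P-1) therefore bounds the achievable occupancy from above, whatever routes drivers take.

The constraints need not be sufficient. Take a uniform district that searching drivers cannot leave, with exponential stays of one hour and a mean travel time of 30 seconds. By (4), the limit of $r/R$ is $8.5$ for 16 blocks and about $1.03$ for 4096 blocks. These are limits as $u\to1$, and we make no numerical claim at a given occupancy.

Formula (4) also bears on the question about time limits raised in [1]. At a fixed high occupancy, shorter stays raise its first term. The variability of stays affects only the second term. Thus, in our model, insensitivity of the kind observed in [2] fails near full occupancy for fixed $n$, and returns as $n$ grows.

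## 6 CONCLUSIONS AND FUTURE WORKS

### 6.1 Conclusions

Under the assumptions of Theorem 1, the single node estimate is accurate at most blocks of a large, nearly full network, even though the network is sparse. In a small network it is too low on average by an explicit factor. Its interpretation as a minimum is correct for exponential parking times and can fail for deterministic ones.

### 6.2 Future Works

Theorem 1 does not cover deterministic travel times, or exactly deterministic stays at blocks with several spaces. It does not control exceptional individual blocks. We do not expect the exponent $1/6$ to be optimal.

## Appendix

### A.1 Proof of Lemma 1

Give each space its own independent sequence of parking times. Give each driver a uniformly random ranking of the spaces of each block, used to choose among vacancies.

The Mecke equation [14, Theorem 4.1] states that
$$\mathrm E\sum_{x\in\Pi}f(x,\Pi)=\int\mathrm Ef(x,\Pi+\delta_x)\,M(dx)$$
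for a Poisson process $\Pi$ of intensity $M$ and $f\ge0$. We apply it to the drivers.

Adding a driver $(\tau,\zeta)$ leaves the record unchanged until that driver parks. So this *test driver* makes stop $j$ exactly when its earlier stops are full in the original system. In that case any predictable function $h\ge0$ of the record has an unchanged value at $\tau+s_j$. Summing over $j$ and substituting $t=\tau+s_j$ gives
$$\mathrm E\sum_{\text{stops at }i}h(t)=\mathrm E\int h(t)a_i(t)\,dt .$$
Multiplying $h$ by $\mathbf 1\{V_i(t-)>0\}$ gives the admission intensity.

In a random-walk network, condition each term of (2) with $j\ge2$ on the previous block and the last travel time. This gives $a=\lambda+\nu\rho P$. By definition $\dot\rho=a-\alpha-\nu\rho$, and (3) follows.

A test driver is cruising at time $t$ exactly when it was rejected at some time $s\le t$ and its next travel time exceeds $t-s$. The Mecke equation therefore gives $\mathrm E[hQ(t)]=\mathrm E[h\sum_i\rho_i(t)]$ for every nonnegative function $h$ of the record at time $t$. ∎

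### A.2 Proof of Lemma 2

Constants in this proof may depend on the network. Let $A$ be the number of admissions in $(t,t+1]$. It is dominated by a sum of renewal counts. Hence $A$ and $\sup_{s\le1}|Z(t+s)-Z(t)|$ have conditional moments of all orders, bounded uniformly in the state at time $t$.

Splitting the past into unit intervals shows that the remaining time at a given space of block $i$ exceeds $x$ with probability at most $C\sum_{j\ge0}G_i((x+j,\infty))$. So all moments of $W_i(t)$ are bounded in $t$.

An entry adds $1$ to $Z$. An admission at block $i$ with parking time $S$ adds $\mu_iS-1$, which has mean zero. Between these events $Z$ decreases at rate $\sum_i\mu_iN_i$. With $\kappa=\sum_i(k_i\mu_i-\lambda_i)>0$, the conditional mean of $Z(t+1)-Z(t)$ is thus
$$-\kappa+\sum_i\mu_i\,\mathrm E\Big[\int_t^{t+1}V_i\,\Big|\,\text{state at }t\Big]. \tag{5}$$

Cut $(t,t+1]$ into $M$ equal pieces. By irreducibility, each cruising driver independently has a scheduled stop at a given block in a given piece with probability at least some $p(M)>0$. As $Q(t)\to\infty$, with probability tending to one, every block has more than $A$ such drivers in every piece. At least one of them does not park during the interval, and is rejected there.

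On this event every block is full at some moment of every piece. A vacancy is then possible only in the at most $2A+\sum_ik_i$ pieces that contain an admission or a departure. The sum in (5) is therefore at most $C/M+o(1)$. So (5) is at most $-\kappa/2$ once $Q(t)$ exceeds some $q_0$.

When $Q(t)\le q_0$, we have $Z\le q_0+\sum_iW_i$, whose moments are bounded. The binomial expansion now gives, for each integer $p\ge1$ and some $c>0$,
$$\mathrm EZ(t+1)^{p+1}-\mathrm EZ(t)^{p+1}\le-c\,\mathrm EZ(t)^p+C .$$
Summing yields $\sum_{j\le t}\mathrm EZ(j)^p=O(t)$. Applied to $2p$, this also gives $\mathrm EZ(t)^p=O(\sqrt t)$. The increment bound extends both statements to non-integer times. ∎

### A.3 Proof of Theorem 1

All constants now depend only on $K,\nu,\mathcal G$. Write $v_i=\mathbb EV_i=k_i(1-u_i)$, $F_i=\mu_iV_i$ and $b_i=(1+c_i^2)/2$. For any process, $f^\circ=f-\mathbb Ef$.

For a polynomial $f$ in $\rho$ and the remaining parking times, let $\mathcal Lf$ be its drift. This is its rate of change between admissions, plus $\sum_i\alpha_i$ times its mean jump at an admission at $i$. By Lemmas 1 and 2 and Jensen's inequality, all averages below are finite and
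$$\mathbb E\,\mathcal Lf=0. \tag{6}$$
In particular $\sum_i\mu_iv_i=\kappa$, so $\varepsilon>0$. We use two propositions, which are proved after the theorem.

**Proposition 1.** $\mathbb E[a_iV_i]=k_i\mu_i+O(v_i^{1/4})$.

**Proposition 2.** $\frac1n\sum_i(1-z_i)_+\le C\sqrt\varepsilon$.

*Step 1: notation.* Let $w_i=n\pi_i\in[1/K,K]$ and $D=I-P$. Define
$$\langle f,g\rangle=\frac1n\sum_i\frac{\mathbb E[f_ig_i]}{w_i},\qquad \mathcal E(f)=\langle f,fD\rangle=\frac1{2n}\sum_{i,j}w_iP_{ij}\,\mathbb E\Big(\frac{f_i}{w_i}-\frac{f_j}{w_j}\Big)^2 .$$
A star denotes the adjoint for this inner product. Both $P$ and its time reversal $P^*$ are contractions, so
$$\|fD\|^2\le2\mathcal E(f),\qquad \|fD^*\|^2\le2\mathcal E(f). \tag{7}$$
Every edge has $w_iP_{ij}\ge K^{-2}$. Suppose $i$ and $j$ lie in a set of $\ell$ vertices that is connected when directions are ignored. Cauchy–Schwarz along a path gives
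$$\mathbb E\big(f_i/w_i-f_j/w_j\big)^2\le2K^2\ell\,n\,\mathcal E(f). \tag{8}$$

*Step 2: a balance equation.* Let $\theta_\sigma$ be the remaining time at space $\sigma$, equal to zero when the space is vacant. Summing over the spaces of block $i$, put
$$U_i=\sum_\sigma\big(\tfrac12\mu_i\theta_\sigma^2-b_i\theta_\sigma\big).$$
Then
$$\mathcal LW_i=\alpha_i-\mu_iN_i,\qquad \mathcal LU_i=b_iN_i-W_i .$$
Applying (6) to $\sum_\sigma\theta_\sigma^{p+1}$ gives $\mathbb E\sum_\sigma\theta_\sigma^p=m_i\mathrm ES_i^{p+1}/(p+1)$, where $S_i\sim G_i$. Hence $\mathbb EW_i^2$ and $\mathbb EU_i^2$ are at most $C$. Also $\|F^\circ\|\le C\sqrt\varepsilon$.

Set $X=\rho+W+\nu UD$. By (3),
$$\mathcal LX=\lambda-\mu N-\nu XD+\nu^2UD^2+\nu(bN)D,$$
where $\mu N$ and $bN$ are componentwise products. Its average is zero, so we may center each term:
$$\mathcal LX=F^\circ-\nu X^\circ D+\nu\Gamma D,\qquad \Gamma=\nu U^\circ D-(bV)^\circ .$$
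At an admission at $i$, the vector $X$ jumps by
$$\xi_i=\mu_iS_ie_i+\nu\big(\tfrac12\mu_iS_i^2-b_iS_i\big)e_iD .$$

Let $H$ be a matrix that commutes with $P$. Applying (6) to $\frac1{2n}\sum_j(X^\circ H)_j^2/w_j$ gives
$$\nu\mathcal E(X^\circ H)-\langle X^\circ H,F^\circ H\rangle=\nu\langle X^\circ HD^*,\Gamma H\rangle+J(H), \tag{9}$$
where $J(H)=\frac12\sum_im_i\,\mathrm E\|\xi_iH\|^2$. By (7), the first term on the right is at most $\frac\nu2\mathcal E(X^\circ H)+\nu\|\Gamma H\|^2$. Therefore
$$\tfrac\nu2\mathcal E(X^\circ H)-\langle X^\circ H,F^\circ H\rangle\le\nu\|\Gamma H\|^2+J(H). \tag{10}$$

*Step 3: differences across edges are bounded.* Take $H=I$. Since $\|e_i\|^2\le K/n$, the right side of (10) is at most $C$. Since $a_iV_i\le K\alpha_i$,
$$\nu\langle\rho^\circ P,F^\circ\rangle=\langle a^\circ,F^\circ\rangle\le\langle a,F\rangle\le C .$$
Moreover $X^\circ-\rho^\circ P=\rho^\circ D+W^\circ+\nu U^\circ D$, and $\|\rho^\circ D\|\le\sqrt{2\mathcal E(X^\circ)}+C$ by (7). So (10) gives $\mathcal E(X^\circ)\le C+C\sqrt{\mathcal E(X^\circ)}$. We conclude that
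$$\mathcal E(X^\circ)+\|\rho^\circ D\|+\|X^\circ-\rho^\circ P\|\le C. \tag{11}$$

*Step 4: reduction to a covariance.* Let
$$\Theta=-\langle a^\circ,F^\circ\rangle=\frac1n\sum_i\frac{\mu_i}{w_i}\big(y_iv_i-\mathbb E[a_iV_i]\big).$$
We have $y_iv_i=k_i\mu_iz_i+O(v_i)$. Proposition 1 and Jensen's inequality give
$$\Theta=\Omega\sum_i\omega_i(z_i-1)+O(\varepsilon^{1/4}),\qquad \Omega=\frac1{n^2}\sum_i\frac{k_i\mu_i^2}{\pi_i}. \tag{12}$$
Both $\Omega$ and $n\omega_i$ lie in $[1/C,C]$, and $0\le\gamma-1\le C/n$.

Since $\langle X^\circ H,F^\circ H\rangle=\langle X^\circ HH^*,F^\circ\rangle$, the bound (11) gives
$$\big|\Theta+\nu\langle X^\circ H,F^\circ H\rangle\big|\le C\sqrt\varepsilon\,\big(1+\|X^\circ-X^\circ HH^*\|\big). \tag{13}$$

*Step 5: small networks.* Suppose $n\le\varepsilon^{-1/6}$. Let every row of $H$ equal $\pi$. Then $H$ is the orthogonal projection onto the multiples of $\pi$, and $HD=DH=0$.

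By (8) with $\ell=n$ and by (11), $\|X^\circ-X^\circ H\|\le Cn$. Also $\xi_iH=\mu_iS_i\pi$ and $\|\pi\|^2=n^{-2}$. Equation (9) becomes
$$-\langle X^\circ H,F^\circ H\rangle=n^{-2}\sum_im_ib_i .$$
Since $m_i=k_i\mu_i-\mu_iv_i$, (13) yields
$$\Theta=\Omega(\gamma-1)+O(\varepsilon^{1/3}).$$
With (12), this proves (i) in this case.

*Step 6: large networks.* Suppose $n>\varepsilon^{-1/6}$. Put $\eta=\varepsilon^{1/3}$ and $H=\eta(\eta I+D)^{-1}$. This matrix is a mixture of powers of $P$, so it is stochastic and a contraction. It satisfies $DH=\eta(I-H)$. By (7) and (11),
$$\|X^\circ-X^\circ HH^*\|\le\frac{\|X^\circ D^*\|+\|X^\circ D\|}{\eta}\le\frac C\eta,\qquad \|\Gamma H\|\le C(\eta+\sqrt\varepsilon).$$

To bound $J(H)$, fix $i$ and let $h=e_iH$ and $M=\max_jh_j/w_j$. Since $h$ is a probability vector,
$$n\|h\|^2\le M,\qquad n\,\mathcal E(h)=\eta\, n\langle h,e_i-h\rangle\le\eta M .$$
Choose a connected set of $\ell=\lceil\varepsilon^{-1/6}\rceil\le n$ vertices containing a maximizer. Some vertex of this set has $h_j/w_j\le K/\ell$. By (8),
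$$(M-K/\ell)_+^2\le2K^2\ell\eta M .$$
Hence $M\le\max(2K/\ell,\,8K^2\ell\eta)\le C\varepsilon^{1/6}$. Together with $\|e_iDH\|^2\le4K\eta^2/n$, this gives $J(H)\le C\varepsilon^{1/6}$.

Now (10) and (13) give $\Theta\le C\varepsilon^{1/6}$. Proposition 2 and (12) give $\Theta\ge-C\varepsilon^{1/4}$. Since $\gamma-1\le C/n\le C\varepsilon^{1/6}$, part (i) follows in this case too.

Finally, $|z_i-1|=(z_i-1)+2(1-z_i)_+$. So (i) and Proposition 2 imply (ii).

*Proof of Proposition 1.* We have
$$0\le\mathbb E[a_iV_i]-m_i\le K\,\mathbb E[a_i\mathbf 1\{V_i\ge2\}].$$
The last average is the rate of admissions that find at least two vacancies. It is zero if $k_i=1$. Otherwise we must show that it is $O(v_i^{1/4})$.

Fix $\delta\in(0,1]$, let $T=1/\delta$, and consider a window $(t,t+T]$. The *nominal epochs* of a space $\sigma$ are $t+\theta_\sigma(t)+S_1+\dots+S_j$ for $j\ge0$, where $S_1,S_2,\dots$ are its unused parking times. Given the state at $t$, these are independent renewal processes for different spaces.

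Let $Y=\int_t^{t+T}V_i$. Within the window, each vacant period of a space lies between the corresponding nominal epoch and that epoch plus $Y$. Suppose $Y\le\delta$. Then each admission that finds two vacancies yields an ordered pair of nominal epochs, of different spaces, in $[t,t+T]$ and within $\delta$ of each other. Distinct admissions yield distinct pairs.

Stone's decomposition [15, Theorem VI.1.1] states that the renewal measure of a spread-out law is the sum of a finite measure and a measure with bounded density. The expected number of such pairs is therefore at most $C(1+\delta T)$, whatever the state at $t$. This is the only use of the spread-out assumption.

The number of all admissions in the window has second moment at most $CT^2$, and $\mathbb EY=Tv_i$. By Markov's inequality and Cauchy–Schwarz, windows with $Y>\delta$ contribute at most $CT(Tv_i/\delta)^{1/2}$ on average. Dividing by $T$, the rate is at most $C(\delta+\sqrt{v_i}/\delta)$. Optimizing over $\delta\in(0,1]$ proves the claim.

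*Proof of Proposition 2.* Applying (6) to $W_iW_j$ gives
$$\mathbb E\big[W_i(\alpha_j-\mu_jN_j)+W_j(\alpha_i-\mu_iN_i)\big]\le0 .$$
Thus $\mathbb E[W_i\alpha_j]\le C$ for all $i,j$.

By (3) and (6), $\dot a=-\nu\alpha^\circ P-\nu^2\rho^\circ DP$. Let $g_i^2=\mathbb E(\rho^\circ DP)_i^2$, so that $\frac1n\sum_ig_i^2\le C$ by (11). The equation $\pi P=\pi$ gives $\sum_jP_{ji}\le K$. Applying (6) to $a_iW_i$, we obtain
$$\mathbb E[a_i\alpha_i]=\mu_i\mathbb E[a_iN_i]-\mathbb E[W_i\dot a_i]\le k_i\mu_iy_i+C(1+g_i).$$
Now $\alpha_i$ vanishes unless $V_i\ge1$, and $\alpha_i^2=a_i\alpha_i$. By Cauchy–Schwarz,
$$m_i^2\le v_i\,\mathbb E[a_i\alpha_i]\le(k_i\mu_i)^2z_i+Cv_i(1+g_i).$$
Since $m_i=\mu_i(k_i-v_i)$, it follows that $1-z_i\le Cv_i(1+g_i)$. Averaging over $i$, with Cauchy–Schwarz and $v_i^2\le Kv_i$, completes the proof. ∎

### A.4 Proof of Theorem 2

*Part (i).* Give each space of block $i$ a Poisson clock of rate $\mu_i$ that empties it when it rings. Drivers choose spaces by their rankings, and ties between events are broken by a fixed rule. Lemma 1 holds in this construction with the same proof.

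Compare a system with a second one that has more drivers and fewer rings. Two properties are preserved at every event:

- Every space occupied in the first system is occupied in the second.
- Every driver of the first system who has not parked there has not parked in the second.

To check this, consider a stop by such a driver. If the driver is rejected in the first system, the block is full in both. If the driver takes space $\sigma$ in the first, all better-ranked spaces are occupied in both. So $\sigma$ is occupied afterwards in the second as well. All other events plainly preserve both properties.

Hence the occupation indicators at time $t$ increase with the drivers and decrease with the rings. By (2), so does $a_i(t)$, and so does $\rho_i(t)$ in a random-walk network. Call such variables *increasing*.

The Harris–FKG inequality [14, Theorem 20.4] applies to square-integrable functions of a Poisson process that increase on one part of its space and decrease on the rest. It states that any two have nonnegative covariance. Starting the system earlier only adds drivers and enlarges the range of (2). So the means of these variables, and of increasing functions of them, are nondecreasing in $t$. When their limits are finite, it follows that
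$$\operatorname{Cov}(f,g):=\mathbb E[fg]-\mathbb Ef\,\mathbb Eg\ge0. \tag{14}$$

Fix a block and drop its index. We may assume $y<\infty$. With $x$ as in Section 3.2, put
$$\psi(j)=1-B(k,x)/B(j,x),\qquad 0\le j\le k .$$
This function is decreasing, positive for $j<k$, and zero at $k$. The Erlang recursion $x/B(j,x)=x+j/B(j-1,x)$ gives
$$x\psi(j)-j\psi(j-1)=ku-j ,$$
where the second term is zero for $j=0$. The bounded process $\sum_{j<N}\psi(j)$ has zero average drift. Therefore
$$\mathbb E[a\psi(N)]=\mu\,\mathbb E[N\psi(N-1)]=\mu x\,\mathbb E\psi(N).$$
By (14), the left side is at most $y\,\mathbb E\psi(N)$. Since $u<1$, we have $\mathbb E\psi(N)>0$. So $y\ge\mu x$, which is $r\ge R$.

*Part (ii).* Consider a test driver whose itinerary has $L\le\infty$ stops and whose entry time is uniform on $[0,t]$. The probability that a given scheduled stop occurs by time $t$ at a block with a vacancy is at most $q+o(1)$.

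By the union bound, the driver parks by time $t$ with probability at most $\min(1,Lq)+o(1)$. It is rejected at stop $j$ by time $t$ with probability at least $1-jq-o(1)$. The Mecke equation and Fatou's lemma give
$$\sum_im_i\le\int\min(1,Lq)\,d\Lambda,\qquad \sum_ir_i\ge\int\sum_{j\le L}(1-jq)_+\,d\Lambda .$$
It remains to show that $\sum_{j\le L}(1-jq)_+\ge\frac{1-q}{2q}\min(1,Lq)$.

Let $f(s)=s(1-q(s+1)/2)$. If $Lq\le1$, the sum is $f(L)\ge L(1-q)/2$. Otherwise it is $f(\lfloor1/q\rfloor)$. This is at least $(1-q)/(2q)$, because $f$ is concave and takes that value at both $1/q-1$ and $1/q$.

For single-space blocks, take $q=1-u$ and use $R_i=\mu_iu^2/(1-u)$.

*Part (iii).* Take one space with parking time $1$, and a large integer $M$. Persistent drivers enter at rate $1$ and stop at ages $0,1,\dots,M-1$. Other drivers enter at rate $\beta=M^{3/4}$ and stop only once.

Measure time by the accumulated vacant time $s$, and let $A(s)$ count admissions. A vacant instant has real time $s+A(s)$. For almost every $s\ge1$, the latest earlier vacant instant at an integer distance is the one with clock value $s-1$. By (2), $A$ has intensity
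$$h(s)=\beta+\min\{M,\ 1+A(s-)-A(s-1)\},\qquad s\ge1,$$
and its intensity is always at most $2M$.

The count $A(s-)-A(s-1)$ differs from $\int_{s-1}^sh$ by a martingale increment of variance at most $2M$. For $c\le M$, Jensen's inequality therefore gives
$$\mathrm E(c-h(s))_+\le\int_{s-1}^s\mathrm E(c-\beta-h(s'))_+\,ds'+\sqrt{2M}.$$
Iterating $\lceil M^{1/4}\rceil$ times shows that $\mathrm Eh(s)=M+O(M^{3/4})$ for all large $s$.

The process regenerates whenever $A$ has no jump for one unit of clock time. Each unit interval has conditional probability at least $e^{-2M}$ of containing no jump. Hence $A(s)/s\to\bar h=M+O(M^{3/4})$ almost surely and in mean. It follows that $1-u=1/(1+\bar h)$ and $R=M+O(M^{3/4})$.

The fraction of persistent drivers who park is $p=u-\beta(1-u)=1-O(M^{-1/4})$. By the test driver argument, at most a fraction $1-u$ of them park at any one stop. So at most a fraction $1-p+(M-j)(1-u)$ are rejected at stop $j$. Thus
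$$r\le\beta+M(1-p)+\tfrac12M^2(1-u)=\tfrac12M+O(M^{3/4}).$$
With (ii), this gives $r/R\to\frac12$. ∎

### A.5 Proof of Theorem 3

Use the construction of Appendix A.4, and let $Y=\sum_i(\rho_i+N_i)$. By (3), its drift is $\sum_i(\lambda_i-\mu_iN_i)$. It makes unit jumps at average rate $2\sum_im_i$. By Lemma 2, $(Y^\circ)^2$ has zero average drift, so
$$\sum_i\mu_i\operatorname{Cov}(Y,N_i)=\sum_im_i .$$

Up to an additive constant, $Y-N_i-a_i/(\nu p_*)$ equals
$$\sum_j(1-P_{ji}/p_*)\rho_j+\sum_{j\ne i}N_j ,$$
which is increasing. Put $d_i=k_iu_i-\operatorname{Var}N_i$. Then (14) gives
$$\sum_i\mu_i\operatorname{Cov}(a_i,N_i)\le\nu p_*\sum_i\mu_id_i. \tag{15}$$

Zero average drift of $N_i(N_i-1)$ gives $\mathbb E[a_iN_i]-k_ir_i=\mu_i\mathbb E[N_i(N_i-1)]$. Using $y_i=m_i+r_i$, this becomes
$$k_i(1-u_i)r_i=\mu_id_i+\operatorname{Cov}(a_i,N_i). \tag{16}$$

The spaces of a block are exchangeable, and their occupation indicators have nonnegative covariances by (14). Hence $\operatorname{Var}N_i\ge k_iu_i(1-u_i)$, that is, $d_i\le k_iu_i^2$. Multiplying (16) by $\mu_i$, summing over $i$ and applying (15) proves the theorem. ∎
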